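\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[english]{babel}
\newcommand{\RG}{\overset{\rightarrow}{R}F}

\begin{document}
\title{A complexity dichotomy for the routing flow shop problem with two machines: one-way rings and all other networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for the two-machine routing flow shop}
\institute{}
\maketitle

\begin{abstract}
The two-machine routing flow shop problem is known to be polynomially solvable when the network has a bounded number of nodes. We ask which other restrictions on the network make it tractable, and find essentially one. The problem is polynomially solvable on one-way rings of any size. It is NP-hard on every class of networks in which large members other than one-way rings can be constructed in polynomial time, however the travel times of these members are prescribed. If these members are symmetric and have polynomially bounded travel times, the problem is strongly NP-hard. In particular, this holds for chains, cycles and stars with unit edges. These results answer two questions of Chernykh, Kononov and Sevastyanov.
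\end{abstract}

\section{Introduction}\label{int}

The two-machine flow shop problem $F2||C_{\max}$ is solved by sorting the jobs according to Johnson's rule \cite{J54}. In the \emph{routing flow shop problem} $RF2||C_{\max}$ of Averbakh and Berman \cite{AB96}, the jobs stay at the nodes of a transportation network, and the machines travel to them. This problem contains the metric traveling salesman problem (TSP), so an efficient exact algorithm can be expected only for special networks. The restriction to networks of a given structure $W$ is written as $RF2|G=W|C_{\max}$, and $\RG2$ replaces $RF2$ when the travel times may be asymmetric.

Averbakh and Berman \cite{AB96} solved the problem on trees and cactuses in $O(n\log n)$ time under the additional requirement that each machine follows a shortest tour. They later gave an approximation algorithm for general networks \cite{AB99}. Yu \emph{et al.} \cite{YLWF11} proved that without this requirement the problem is NP-hard in the ordinary sense on trees (on spiders of diameter 4), and found a $\frac{10}7$-approximation for trees.

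Chernykh, Kononov and Sevastyanov \cite{CKS20} solved $\RG2||C_{\max}$ with $n$ jobs on $g$ nodes in $O(n^{g^2+1})$ time, and improved this bound in \cite{CKS24}. In \cite[Questions 2 and 3]{CKS20} they asked what happens when $g$ is unbounded. Is there a polynomially solvable case, such as chains, cycles, trees of diameter 3 or trees of bounded degree? Is there a structure on which the TSP is easy while the routing flow shop problem is strongly NP-hard?

We answer both questions by a classification of networks. A \emph{one-way ring}, or simply a \emph{ring}, is a network whose travel times are the distances in a directed cycle. We prove the following.
\begin{enumerate}
\item On rings, problem $\RG2||C_{\max}$ is solvable in polynomial time (Theorem~\ref{th:ring}).
\item Any instance of \textsc{Partition} with $k$ numbers can be encoded on \textbf{any given network} which has at least $c_0k^{17}$ nodes and is not a ring; $c_0$ is an absolute constant (Theorem~\ref{th:main}). The reduction only places jobs. It chooses neither the travel times nor the depot.
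\item Any 3-CNF formula can be encoded on any given symmetric network with sufficiently (polynomially) many nodes. The processing times are polynomial in the size of the formula and the largest travel time (Theorem~\ref{th:strong}).
\end{enumerate}
Thus, the problem is polynomially solvable on a class of networks if its members other than rings have a bounded number of nodes. It is NP-hard if large members other than rings can be constructed in polynomial time. For classes given by a structure $W$, the constructibility condition can be traded for a nonuniform complexity assumption (Corollary~\ref{co:W}). All four structures suggested in \cite{CKS20} are strongly NP-hard, even with unit edges. The chain is strongly NP-hard also with a single job at each node (and nonunit edges), which strengthens the hardness result of \cite{YLWF11}.

We use the well-known interpretation of Johnson's problem in which each job requires a certain level of a resource and then changes that level \cite{KA88}. Forcing the outline of a schedule by large jobs is also a standard device. Strong NP-hardness results of a related kind are known for the TSP on a line with time windows \cite{T92} and for single-machine scheduling with family setup times and due dates \cite{CNY03}. Here the difficulties are that the network is not ours to design, and that the jobs interact only through one number, the level of the resource. We store bits as jobs which have or have not been processed, and show how to move these bits through an arbitrary network. We then show that every large network other than a ring offers the machines a choice between two equally long routes which leaves the stored bits intact.

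Section~\ref{se:def} states the problem and fixes notation. The algorithm for rings is given in Section~\ref{se:ring}. Section~\ref{se:prop} collects the properties of networks and routes used by the reductions of Sections~\ref{se:hard} and~\ref{se:strong}. Open questions are listed in Section~\ref{concl}, and the two statements on the structure of networks are proved in the Appendix.

\section{Problem setting, definitions and notation}\label{se:def}

We write $[n]\doteq\{1,\dots,n\}$. A \emph{network} $G$ is a set $V$ of $g$ nodes, one of which is the \emph{depot}, with nonnegative integer travel times $\rho(u,v)$ satisfying the triangle inequality; $\rho(v,v)=0$. A strongly connected graph with arc lengths defines a network by its shortest paths. Put
$$d(u,v)\doteq\rho(u,v)+\rho(v,u),\qquad e(u,z,v)\doteq\rho(u,z)+\rho(z,v)-\rho(u,v).$$
Nodes with $d(u,v)=0$ are regarded as one node, so $d$ is a metric.

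\medskip\noindent\textbf{Problem $\RG2||C_{\max}$.} Each job $J_j$, $j\in[n]$, lies at a node. It has to be processed first by machine $A$ for $a_j$ time units and then by machine $B$ for $b_j$ time units. Any node may hold any number of jobs. A machine performs one operation at a time, without interruption, while staying at the node of the job. Both machines start at the depot and must return there. The goal is to minimize the \emph{makespan}, the time by which both have finished their work and returned.

\medskip By \cite[Theorem 1]{CKS20}, every instance has an optimal schedule in which both machines process the jobs in the same order $\pi$. Let $R(\pi)$ be the length of the closed walk from the depot through the jobs in this order, and call $w_j\doteq b_j-a_j$ the \emph{weight} of job $J_j$. A critical path follows machine $A$ up to some job and machine $B$ from that job on, and so contains every move of the walk once. Therefore, the minimum makespan for the order $\pi$ is
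\begin{equation}\label{eq:C}
R(\pi)+r(\pi)+\sum_j b_j,\qquad\text{where}\quad r(\pi)\doteq\max_{k\in[n]}\Bigl(a_{\pi_k}-\sum_{i<k}w_{\pi_i}\Bigr)\ge0.
\end{equation}

In minimizing (\ref{eq:C}) we may assume that \textbf{$\rho(u,v)>0$ for $u\ne v$}. Indeed, we can replace $\rho(u,v)$ by $\frac1g\sum_{x\in V}e(x,u,v)\ge d(u,v)/g$. This adds a difference of node potentials to $\rho$. The lengths of closed walks and the functions $d$ and $e$ keep their integer values, and the notions defined next are not affected. A symmetric network needs no such change.

The \emph{interval} from $u$ to $v$ is $I(u,v)\doteq\{z\mid e(u,z,v)=0\}$. The \emph{hull} of a set $Y$ is the union of $I(u,v)$ over $u,v\in Y$. A sequence of distinct nodes $y_1,\dots,y_\ell$ is a \emph{geodesic} if $\rho(y_1,y_\ell)=\sum_{i<\ell}\rho(y_i,y_{i+1})$.

\begin{definition}\rm
A set $S\subseteq V$ is a \emph{ring} if it has a cyclic order in which every $\rho(u,v)$, $u,v\in S$, equals the length of the forward path from $u$ to $v$. The successor and the predecessor of a node $y$ in a cyclic order are denoted by $y^+$ and $y^-$. For $z\notin S$, we put $\delta(S,z)\doteq\min_{y\in S}e(y,z,y^+)$.
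\end{definition}

A cyclic order of total length $\lambda$ makes $S$ a ring if and only if $d(u,v)=\lambda$ for all distinct $u,v\in S$. In a ring, $I(u,v)\cap S$ is the forward path from $u$ to $v$. Subsets of rings are rings.

Given $S$, draw an arc $(u,v)$ between distinct nodes whenever $I(u,v)\cap S=\{u,v\}$. The paths of this digraph realize all distances in $S$. If the digraph is a cycle, then $S$ is a ring. Otherwise, some node has two out-neighbors, and these three nodes do not form a ring. So, rings can be recognized in polynomial time, and \textbf{every set which is not a ring contains a triple which is not a ring}.

\section{An algorithm for the exact solution of the problem on a ring}\label{se:ring}

\begin{theorem}\label{th:ring}
On a ring given with its cyclic order, problem $\RG2||C_{\max}$ can be solved in $O(g+n^4)$ time.
\end{theorem}
\proof
The walk defined by any order $\pi$ consists of a whole number $L\le n$ of laps. Hence it is sufficient to find, for each $L$, an order with the minimum $r(\pi)$ among those which fit into $L$ laps, and to choose the best of these orders by (\ref{eq:C}).

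Fix $L$. List the visits to the nodes made in $L$ laps, and replace each visit by all jobs of the node in Johnson's order. Each job gets at most $L+1$ positions in the list. (We skip $L=0$ if some job gets none.) A \emph{selection} $\theta$ chooses one position $\theta_j$ for every job and thus defines an order, whose value we denote by $r(\theta)$. By Johnson's theorem \cite{J54}, putting a block of consecutive jobs in Johnson's order does not increase $r$. So, we only need a selection $\theta^*$ minimizing $r(\theta)$.

Start with the first position for each job with $w_j\ge0$, and with the last position for every other job. Then repeat the following. Take a job $J_j$ at which the maximum in $r(\theta)$ is attained. Move it to its next position if $w_j\ge0$, and to its previous position otherwise. If there is no such position, stop and output the best selection seen.

We claim that, until an optimal selection is met,
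\begin{equation}\label{eq:inv}
\theta_i\le\theta^*_i\ \text{ if } w_i\ge0,\qquad \theta_i\ge\theta^*_i\ \text{ if } w_i<0.
\end{equation}
This holds initially. Suppose that it holds for $\theta$, that $r(\theta)>r(\theta^*)$, and that the chosen job has $\theta_j=\theta^*_j$. Each job of nonnegative weight preceding $J_j$ in $\theta^*$ precedes it in $\theta$. Each job of negative weight preceding $J_j$ in $\theta$ precedes it in $\theta^*$. Thus, $r(\theta^*)\ge r(\theta)$, a contradiction. Hence $\theta_j\ne\theta_j^*$, so the move is possible and preserves (\ref{eq:inv}).

There are at most $nL$ moves, each taking $O(n)$ time.\qed

\section{Properties of networks and of routes}\label{se:prop}

\subsection{Unavoidable configurations}

\begin{theorem}\label{th:struct}
Let $m\ge3$. In a network which has at least $625m^{16}(m+3)$ nodes and is not a ring, one can find in polynomial time a set $U$ of one of four types.
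\begin{description}
\item[Triple.] $U$ consists of a triple $Y=\{p,q,z\}$ and $m$ nodes outside its hull, where $0<e(p,z,q)\le e(q,z,p)$ and $p\notin I(z,q)$.
\item[Detour.] $U=S\cup\{z\}$, where $S$ is a ring, $|S|\ge m$ and $\delta(S,z)>0$. For $y\in S$, a walk in $U$ from $y$ through $z$ to $y^+$ can have length $\rho(y,y^+)+\delta(S,z)$ only if it is $(y,z,y^+)$.
\item[Fork.] $U=S\cup\{z\}$, where $S$ is a ring, $|S|\ge m$ and $\delta(S,z)>0$. There are three consecutive nodes $p,v,q$ of $S$ with $z\in I(p,q)$.
\item[Loop.] $|U|\ge m$, and $U$ has a cyclic order of total length $\lambda$ in which $d=\lambda$ for all pairs of nodes except one pair $\{p^-,p\}$, for which $d(p^-,p)<\lambda$.
\end{description}
\end{theorem}

\begin{lemma}\label{le:sym}
Let $m\ge3$. In a symmetric network with more than $m^5(m+3)$ nodes, one can label $m$ nodes by $1,\dots,m$ in polynomial time so that:
\begin{enumerate}
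\item $(p,q,z)=(3,2,1)$ satisfies the conditions imposed on $p,q,z$ in a triple, and its hull contains no other labeled node;
\item either each $I(i,i+1)$ contains no labeled node except $i$ and $i+1$, or there is an unlabeled \emph{hub} $x$ such that each $I(x,i)$ contains no labeled node except~$i$.
\end{enumerate}
\end{lemma}

Both proofs are given in the Appendix.

\subsection{Scripts}

A \emph{script} on a set $U\subseteq V$ is a sequence of \emph{steps} $t\in[H]$ at nodes $v_t\in U$, where $v_t\ne v_{t+1}$. Step $t$ creates a job at $v_t$ called its \emph{key}. It may also create jobs called \emph{flags}: at most one \emph{local} flag at $v_t$, and some \emph{remote} flags at other nodes of $U$.

Flags have positive integer weights with a total of $F$, and each key has weight $F+1$. Each job has a \emph{tolerance} $\tau\ge0$. It is infinite unless specified, and always infinite for remote flags. A key with a finite tolerance is a \emph{test}. Let $N_t$ be the total weight of the jobs created before step $t$. A job of step $t$ with weight $w$ and tolerance $\tau$ gets the processing times $a$ and $b=a+w$, where
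\begin{equation}\label{eq:a}
a=\begin{cases}\max\{0,\,N_t-\min\{\tau,F\}\}&\text{for the key},\\ N_t+F+1-\min\{\tau,F\}&\text{for a flag}.\end{cases}
\end{equation}

A job is \emph{available} when the total weight of the processed jobs is at least its value of $a$. A \emph{route} leaves the depot, makes a sequence of \emph{stops} in $U$ (consecutive stops being at distinct nodes), and returns. At each stop, it processes available jobs of that node as long as there are any. The route is \emph{successful} if it processes all jobs.

\begin{lemma}\label{le:route}
Let $D\ge0$ be an integer, and multiply all processing times by $D+1$. The resulting instance has a schedule of makespan at most $D+\sum_jb_j$ if and only if the script has a successful route of length at most $D$.
\end{lemma}
\proof
Now $r(\pi)$ is a multiple of $D+1$. By (\ref{eq:C}), the schedule exists exactly if some order has $R(\pi)\le D$ and $r(\pi)=0$. The latter means that each job is available in its turn. A successful route gives such an order. Conversely, given such an order, stop at the nodes of $\pi_1,\pi_2,\dots$. All weights are positive, so by induction on $k$ the jobs $\pi_1,\dots,\pi_k$ are processed by the end of the stop corresponding to $\pi_k$.\qed

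\medskip A flag is \emph{due} in the first step at its node after the step that created it. In our scripts such a step always exists. Until then the flag is \emph{live}, and its node is \emph{occupied}. These notions depend on the script only. Given a route, the current \emph{value} of a live flag is 1 if the flag has been processed, and 0 otherwise.

\begin{lemma}\label{le:rules}
On every route the keys are processed in the order of the steps, and no flag is processed before the key of its step. A remote flag is available as soon as that key is processed.

Suppose that the route stops at $v_t$ when key $t$ is the next key. Then all flags of earlier steps located at $v_t$ get processed. Let $\Delta_t$ be the total weight of the flags of value $0$ created before step $t$ and due after it. Key $t$ is processed at this stop if and only if $\Delta_t$ does not exceed its tolerance. In that case, the local flag of step $t$ is processed at this stop if and only if $\Delta_t$ does not exceed the tolerance of the flag.
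\end{lemma}
\proof
While no job of steps $t,t+1,\dots$ is processed, the processed weight is at most $N_t$. Among these jobs only key $t$ has $a\le N_t$, so it comes first. After key $t$, the processed weight is at least $N_t+1$. By (\ref{eq:a}), this makes available the remote flags of step $t$ and all flags of earlier steps.

A flag of step $t-1$ located at $v_t$ is remote. Hence all earlier flags at $v_t$ are available at the stop in question. By induction, the flags due before step $t$ are already processed. So the processed weight reaches $N_t-\Delta_t$, where $\Delta_t\le F$, and the remaining claims follow from (\ref{eq:a}).\qed

\medskip \emph{Leg $t$} of a successful route is its part between the stops at which keys $t$ and $t+1$ are processed. Its \emph{excess} is its length minus $\rho(v_t,v_{t+1})$. Leg $t$ is \emph{safe} if, after step $t$, the interval $I(v_t,v_{t+1})$ contains no occupied node other than its ends. The intermediate stops of a leg of zero excess lie in this interval and differ from its ends. Therefore, \textbf{nothing is processed at the intermediate stops of a safe leg of zero excess}.

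We write $D_0$ for the length of the route with stops $v_1,\dots,v_H$. The length of a successful route is at least $D_0$ plus the total excess of its legs.

\section{NP-hardness on networks other than rings}\label{se:hard}

In the NP-complete problem \textsc{Partition} \cite{GJ79}, we are given positive integers $s_1,\dots,s_k$ ($k\ge2$) with sum $2\sigma$, and ask whether some of them sum to $\sigma$.

\begin{theorem}\label{th:main}
There are a constant $c_0$ and a polynomial-time algorithm with the following property. Given an instance of \textsc{Partition} with $k$ numbers and a network $G$ which has at least $c_0k^{17}$ nodes and is not a ring, the algorithm outputs a set of jobs on $G$ and a number $C$ such that the optimal makespan is at most $C$ if and only if the required partition exists.
\end{theorem}
\proof
Take the set $U$ of Theorem~\ref{th:struct} for $m=6k$. We build a script on $U$ which creates $k$ pairs of bits and then applies two tests to them. The steps and the flags are chosen first, and the weights and tolerances are computed afterwards.

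\medskip\noindent\textbf{Tokens.} Put $W_t\doteq2^{H-t}\cdot2\sigma$, so that $W_t>\sum_{t'>t}W_{t'}$. At most one flag will be due in each step $t$, and it gets the weight $W_t$. The exceptions are $2k$ flags, specified at the end, which get weights not exceeding this value and are never copied.

Unless stated otherwise, we follow the \emph{copy rule}: if the next node $v_{t+1}$ is occupied, then step $t$ creates a local flag with tolerance $W_{t+1}-1$, called the \emph{copy} of the flag at $v_{t+1}$. The flag at $v_{t+1}$ has weight $W_{t+1}$, and all other flags counted in $\Delta_t$ together weigh less. By Lemma~\ref{le:rules}, the copy receives the current value of the original. A flag with its successive copies is called a \emph{token}. Thus, whenever the script enters an occupied node, the token moves to the node just left.

To \emph{go to} a node $y$ from the current node $x$ means to repeat the following until $y$ is reached: make the next step at the occupied node of $I(x,y)\setminus\{x\}$ nearest from $x$, or at $y$ if there is no such node. All these legs are safe, and each brings us strictly closer to $y$. If $y$ is occupied, then so are all the nodes entered. In this case the only change in the set of occupied nodes is that $y$ is replaced by the starting node.

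\medskip\noindent\textbf{Coins.} A \emph{coin} is a piece of the script which creates two new tokens. It begins with a step at a node $p$ and has a \emph{price} $\delta$.

\emph{Detour and triple.} For a detour, let $\delta\doteq\delta(S,z)$, and choose $p$ and $q=p^+$ with $e(p,z,q)=\delta$. For a triple, let $S$ be the ring $\{p,q\}$ and $\delta\doteq e(p,z,q)=\delta(S,z)$. The first step creates a remote flag $\alpha$ at $z$. Then we make a lap of $S$, with a step at each node. The step at $p$ which ends the lap creates a local flag $\gamma$ and a remote flag $\beta$ at $z$. The last step $t$ of the coin is a test at $q$. Flag $\alpha$ has weight $W_t$, and both $\gamma$ and the test have tolerance $W_t-1$. The test cannot be passed before $\alpha$ is processed, so we regard $\alpha$ as due in step $t$. The new tokens are $\gamma$ and $\beta$.

\emph{Fork.} Here $\delta\doteq0$. The step at $p$ creates remote flags at $v$ and at $z$, which are the new tokens. The second and last step is at $q$.

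\emph{Loop.} Let $u\doteq p^-$ and $\delta\doteq d(u,p)$. The first step creates a remote flag $\alpha$ at $u$. Then we make a lap, in which the copy rule creates a copy $\gamma$ of $\alpha$ at $u^-$. The step at $p$ which ends the lap creates a remote flag $\beta$ at $u$. We continue around the cycle, and the coin ends with a test in the step $t$ at the predecessor of $u^-$. The next two steps will be at $u^-$ and $u$, so the new tokens $\gamma$ and $\beta$ have weights $W_{t+1}$ and $W_{t+2}$. The tolerance of the test is $W_{t+1}+W_{t+2}-1$. It is passed exactly if at least one of $\gamma,\beta$ has value 1.

\medskip\noindent\textbf{Rounds.} The script begins with $k$ \emph{rounds}. A round consists of a coin followed by steps which move the new tokens out of the way. It ends with a step at $p$, which is also the first step of the next round. The steps following the coin are these.
\begin{itemize}
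\item \emph{Detour:} follow the ring to $p$; step to $z$ and to $q$, and follow the ring to $p$.
\item \emph{Fork:} follow the ring to $p$; step to $z$ and to $q$, and follow the ring to $p$; step to $v$ and to $q$, and follow the ring to $p$.
\item \emph{Loop:} follow the cycle to $p$.
\end{itemize}
In these three cases a round has at most three laps, and each lap moves every old token one node backwards. After round $i$, the tokens lie among the $3i$ nodes preceding $p$ (for a loop, not at $u$). As $m=6k$, no old token ever occupies any of the nodes named $p,q,v,z,u$.

All the legs just listed are safe, since their intervals meet $U$ only in their ends. For a detour, this is part of its definition. For a fork it follows from $\delta(S,z)>0$ and $I(p,q)\cap U=\{p,v,z,q\}$, because no geodesic from $p$ to $q$ contains both $v$ and $z$: such a geodesic would give $e(p,z,v)=0$ or $e(v,z,q)=0$. For a loop, it is shown in the proof of the Claim below.

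For a \emph{triple}, assign to each of the $6k$ nodes $f\in U\setminus Y$ a node $y\in Y$ minimizing $\rho(y,f)$. Some $2k$ of them, $f_1,\dots,f_{2k}$, get the same node $y^*$. Number them in nonincreasing order of $\rho(y^*,f_j)$. After the coin, do the following twice: go to $y^*$; go to the first unused node $f_j$; go to an occupied node of $Y$. Finally, go to $p$. Going between nodes of $Y$ moves tokens only within $Y$. Going from $y^*$ to $f_j$ moves none, since $I(y^*,f_j)$ contains no other node of $Y$ and no $f_i$ with $i<j$. The way back occupies $f_j$ and frees a node of $Y$. Hence, after round $i$ the occupied nodes are exactly $f_1,\dots,f_{2i}$.

\medskip\noindent\textbf{Claim.} \emph{On any successful route, the legs of a coin have total excess at least $\delta$. If it equals $\delta$, then no old token changes its value during the coin, and at most one of the two new tokens has value $1$. Each of the outcomes $(1,0)$ and $(0,1)$ can be obtained with excess $\delta$, whatever the values of the old tokens are.}

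\smallskip\emph{Detour and triple.} Since $\alpha$ has to be processed, some leg of the coin stops at $z$. Its excess is at least $\delta(S,z)=\delta$. In the case of equality, the other legs have zero excess, and they are safe. The exceptional leg consists of two geodesics, to $z$ and from $z$. For a detour, $z$ is its only intermediate stop. For a triple, its stops lie in the hull of $Y$. In both cases it meets no old token.

If the exceptional leg is not the last leg of the coin, then $\beta$ has value 0. If it is the last one, then $\alpha$ is unprocessed when $\gamma$ is created, so $\gamma$ receives value 0. This leg does not stop at $p$ again, because $p\notin I(z,q)$, and $\gamma$ keeps its value. Taking $(p,z,q)$ as the first or as the last leg gives the two outcomes. Note that the only property of the weights used here is that $\alpha$ outweighs all other flags counted in $\Delta_{t-1}$ or in $\Delta_t$.

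\emph{Fork.} A leg of zero excess from $p$ to $q$ can stop at $v$ or at $z$, but not at both, and nowhere else.

\emph{Loop.} All distances in $U$ except $\rho(p,u)$ are lengths of forward paths. So a leg expands to a walk of the same length in the directed cycle with the extra arc $(p,u)$. A walk from $y$ to $y^+$ in this digraph consists of the arc $(y,y^+)$ and some cycles, each of length $\lambda$ or $\delta<\lambda$. Consequently, a leg of zero excess has no intermediate stops, any positive excess is at least $\delta$, and a leg of excess $\delta$ has intermediate stops only at $u$ and $p$.

If all legs of the coin have zero excess, then $\gamma$ and $\beta$ have value 0, and the test fails. This proves the lower bound. In the case of equality, exactly one leg has intermediate stops, and they meet neither $\gamma$ nor an old token. Value 1 of $\gamma$ requires this leg to be in the first lap, and value 1 of $\beta$ requires it to be in the second. Taking the leg $(p,u,p,p^+)$ in the first or in the second lap gives the two outcomes. The Claim is proved.

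\medskip\noindent\textbf{Two tests.} Let $t_1$ be the last step of round $k$. Each of the $2k$ tokens has exactly one flag created before step $t_1$ and due after it. Call these flags \emph{marked}. We repeatedly go to the node of a live marked flag, until none is left. Let $t_2$ be the step in which the last of them is due.

Of the two marked flags coming from coin $i$, the one which is due first is not copied, and its token disappears. The other token continues to obey the copy rule. Call its flag created before step $t_2$ and due after it the \emph{final} flag of coin $i$. From step $t_2$ on we make no copies, and go to occupied nodes until none is left. This completes the script, which has polynomially many steps.

The second marked flag of coin $i$ has its usual weight, which we denote by $E_i$. The first one gets the weight $E_i+s_i$, and the final flag gets the weight $s_i$. These are the $2k$ exceptional weights. They do not exceed the usual ones, as $E_i+s_i\le2E_i$ and $s_i\le2\sigma$. The keys of steps $t_1$ and $t_2$ get the tolerances $\sigma+\sum_iE_i$ and $\sigma$, respectively. Put $D\doteq D_0+k\delta$.

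Consider a successful route of length at most $D$. By the Claim, each coin has excess exactly $\delta$, and all other legs have zero excess. These legs are safe, so tokens never change their values after their coins. Let $\xi_i$ and $\eta_i$ be the values of the first and the second marked flags of coin $i$. Then $\xi_i+\eta_i\le1$, and the two tests read
\begin{equation}\label{eq:tests}
\sum_iE_i(2-\xi_i-\eta_i)+\sum_is_i(1-\xi_i)\le\sigma+\sum_iE_i,\qquad\sum_is_i(1-\eta_i)\le\sigma.
\end{equation}
They imply $\sum_is_i(1-\xi_i)\le\sigma$ and $\sum_is_i\xi_i\le\sigma$, whence $\sum_is_i\xi_i=\sigma$.

Conversely, let $\sum_is_i\xi_i=\sigma$ for a 0--1 vector $\xi$. Follow the script, and choose the outcomes of the coins so that the marked flags have the values $\xi_i$ and $\eta_i=1-\xi_i$. Then (\ref{eq:tests}) holds, and the route is successful and has length $D$. All numbers have polynomially many bits, so Lemma~\ref{le:route} completes the proof.\qed

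\medskip Call a class of networks \emph{wide} if some algorithm, given $m$, outputs in time polynomial in $m$ a member of the class which has at least $m$ nodes and is not a ring. Theorems~\ref{th:ring} and~\ref{th:main}, with the algorithm of \cite{CKS20}, give the following.

\begin{corollary}\label{co:dich}
Problem $\RG2||C_{\max}$ is NP-hard on every wide class of networks. It is polynomially solvable on every class whose members other than rings have a bounded number of nodes.
\end{corollary}

\begin{corollary}\label{co:W}
Assume that no polynomial-size circuit family decides \textsc{Sat} on infinitely many input lengths. Let $W$ be any class of strongly connected simple digraphs. Problem $\RG2|G=W|C_{\max}$, with arc lengths given in the input, is polynomially solvable if and only if all but finitely many members of $W$ are directed cycles.
\end{corollary}
\proof
Sufficiency follows from Corollary~\ref{co:dich}. A member other than a directed cycle has a node with two out-neighbors, so with unit lengths it is not a ring. Let it have $g$ nodes. Compose a reduction from \textsc{Sat} to \textsc{Partition} with Theorem~\ref{th:main} and a polynomial algorithm for $W$, and wire this network in. We get a circuit of size polynomial in $g$ for inputs of length $\lfloor g^\varepsilon\rfloor$, where $\varepsilon>0$ is a constant and $g$ is large enough. Infinitely many such members would contradict the assumption.\qed

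\section{Strong NP-hardness on symmetric networks}\label{se:strong}

The weights $W_t$ are exponentially large. To avoid them, we store a bit as a block of flags whose contribution to $\Delta_t$ is the same for both values of the bit.

\begin{theorem}\label{th:strong}
There is a polynomial-time algorithm with the following property. Let a 3-CNF formula with $k$ variables and $c$ clauses be given, together with a symmetric network $G$ with more than $m^5(m+3)$ nodes, where $m=k(c+2)+5$. The algorithm outputs a set of jobs on $G$ and a number $C$ such that the optimal makespan is at most $C$ if and only if the formula is satisfiable. All processing times and $C$ are bounded by a polynomial in $m$ and the largest travel time.
\end{theorem}
\proof
We assume that each clause has exactly three literals, repetitions allowed. Label the nodes by Lemma~\ref{le:sym}. Let $U$ consist of the labeled nodes and the hub, if there is one. To \emph{walk} from one labeled node to another means to make a step at each label between them in turn, with a step at the hub (if any) between consecutive labels. The hub gets no flags, so these legs are safe. The copy rule is not used here.

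Put $L\doteq c+2$ and $h_j\doteq7(c+1-j)$ for $j=0,\dots,c$. Split the nodes $5,\dots,m-1$ into $k$ \emph{segments} of $L$ consecutive labels, one for each variable. A \emph{block of height $h$} is a sequence of $\ell\ge2$ flags at consecutive labels with weights $h,2h,\dots,2h,h$. If their values are $x_1,\dots,x_\ell$, and $\bar x\doteq1-x$, then the unprocessed weight of the block is
\begin{equation}\label{eq:block}
h\sum_{i=1}^{\ell-1}(\bar x_i+\bar x_{i+1}).
\end{equation}
For both \emph{alternating} sequences, $0101\ldots$ and $1010\ldots$, it equals $h(\ell-1)$.

\medskip\noindent\textbf{The initial stage} fills each segment with a block of height $h_0$. These blocks together weigh less than $\Omega\doteq2kh_0L$. We start at node 3 and do the following for $i=m-1,m-2,\dots,5$. At the beginning, nodes $1,2,3$ are free. Node 4 holds a \emph{carry} flag of weight $8\Omega$, unless $i$ is the highest label of its segment.
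\begin{enumerate}
\item Perform the coin for the triple $(p,q,z)=(3,2,1)$. Give $\alpha,\gamma,\beta$ the weights $32\Omega,16\Omega,\Omega$, and give $\gamma$ and the test the tolerance $32\Omega-1$. Denote the resulting values of $\gamma$ and $\beta$ by $\gamma_i$ and $\beta_i$.
\item In the last step of the coin, at node 2, create a local flag of weight $2\Omega$ and tolerance $16\Omega-1$. It receives the value $\gamma_i$.
\item Walk to 3, and create a local flag of weight $2\Omega$ and tolerance $8\Omega-1$. It receives the value of the carry, or 1 if there is no carry.
\item Walk to $i$, and create the local flag of the block, with tolerance $2\Omega-1$. Its value $x_i$ is the product of the values of the flags at nodes 2 and 3.
\item Walk to 2 and then to 4. Unless $i$ is the lowest label of its segment, create a new carry there, a local flag with tolerance $\Omega-1$. It receives the value $\beta_i$. Walk to 1 and then to 3.
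\end{enumerate}
The Claim of Section~\ref{se:hard} applies to item 1, since the flags other than $\alpha$ weigh less than $26\Omega$. The values in items 2--5 follow from Lemma~\ref{le:rules}: apart from the flags being read, those counted in $\Delta_t$ weigh less than $10\Omega$, $4\Omega$, $2\Omega$ and $\Omega$, respectively. The stage ends with a walk to 4 and a test there with tolerance $kh_0(L-1)$.

There will be no more coins, and we put $D\doteq D_0+kL\,e(3,1,2)$. As before, on a successful route of length at most $D$, all legs outside the coins have zero excess, and $\gamma_i+\beta_i\le1$. Within a segment we have $x_i\le\gamma_i$ and $x_{i-1}\le\beta_i$, so $\bar x_{i-1}+\bar x_i\ge1$. By (\ref{eq:block}), the test is passed exactly if all blocks are alternating. Conversely, any alternating blocks are obtained by choosing $\gamma_i=x_i$ and $\beta_i=\bar x_i$.

Take the value of the lowest flag of each block as the truth value of its variable. Each flag then represents a known literal.

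\medskip\noindent\textbf{The main stage} consists of $c$ \emph{sweeps}. Sweep $j$ walks from 4 to $m$ if $j$ is odd, and from $m$ to 4 otherwise. It replaces each block of length $\ell=L-j+1$ and height $h=h_{j-1}$ by a block of length $\ell-1\ge2$ and height $h'=h_j$. Number the nodes of an old block by $1,\dots,\ell$ in the direction of the sweep, and let $x_1,\dots,x_\ell$ be the old values. The new local flags are created at its first $\ell-1$ nodes, and the $i$th of them is to receive the value $x_{i+1}$.

Each new block thus represents both literals of its variable. For each of the three literals of clause $j$, we add 1 to the weight of a new flag representing it. At any time, these additions for the clauses $j-1$ and $j$ contribute between 0 and 6 to $\Delta_t$.

We now choose the tolerances, leaving the additions aside for a moment. Consider the step at the $i$th node of a block, and assume that all previous flags have received the intended values. Every other block is alternating and contributes a constant to $\Delta_t$. The old flags $i+1,\dots,\ell$ contribute $h(\ell-1-i)+h\bar x_{i+1}$. The new flags $1,\dots,i-1$ contribute nothing if $i=1$, and otherwise
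$$h'(i-2)+h'\bar x_i=h'(i-1)-h'\bar x_{i+1}.$$
Since $h-h'=7$, we obtain
$$\Delta_t=\Gamma_t+\kappa_t\bar x_{i+1}+\nu,\qquad \kappa_t\ge7,\quad0\le\nu\le6,$$
where $\nu$ comes from the additions, and $\Gamma_t\ge0$ is a known number independent of the truth assignment. With the tolerance $\Gamma_t+6$, the new flag receives the value $x_{i+1}$, as intended.

In the last step of the sweep, $\Delta_t$ equals $kh'(\ell-2)$ plus the number of false literals of clause $j$. We make this step a test with tolerance $kh'(\ell-2)+2$. It is passed exactly if the clause is satisfied.

\medskip\noindent\textbf{The final stage} is one more walk between nodes 4 and $m$, which creates no flags and processes the remaining ones.

\medskip Thus, a successful route of length at most $D$ exists if and only if the formula is satisfiable. The number of steps and all weights are polynomial in $m$, and $D$ is polynomial in $m$ and the largest travel time. It remains to apply Lemma~\ref{le:route}.\qed

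\begin{corollary}\label{co:strong}
Problem $RF2||C_{\max}$ is strongly NP-hard on every class of symmetric networks in which a member with at least $m$ nodes and polynomially bounded travel times can be constructed in time polynomial in $m$. This includes chains, cycles, stars, trees of diameter 3 and binary trees with unit edges. The problem is also strongly NP-hard on chains with exactly one job at each node other than the depot.
\end{corollary}
\proof
Only the last claim needs an argument. Take the script for a unit chain, with $n$ jobs and the bound $D$. Let $Q\doteq2n(n+1)+1$. If job $J_j$ lies at the $i$th node, move it to the point $Qi+j$ of a line. If the depot is the $i_0$th node, move it to the point $Qi_0$. For each order $\pi$, the new length of the walk differs from $QR(\pi)$ by at most $n(n+1)$. So it is at most $D'\doteq QD+n(n+1)$ exactly if $R(\pi)\le D$. Now multiply the processing times by $D'+1$, as in Lemma~\ref{le:route}.\qed

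\section{Conclusion}\label{concl}

We have shown that the two-machine routing flow shop problem is polynomially solvable on one-way rings. Up to the conditions of Corollaries~\ref{co:dich} and~\ref{co:W}, rings and the networks with a bounded number of nodes treated in \cite{CKS20} are the only tractable restrictions on the network. Two questions remain.

\medskip
{\bfseries Question 1.} On which asymmetric networks is the problem strongly NP-hard? Our proof for a directed cycle with one additional arc uses exponentially large numbers. Does this case admit a pseudo-polynomial algorithm?

{\bfseries Question 2.} Corollary~\ref{co:strong} excludes an FPTAS for chains, unless P${}={}$NP. Is there a PTAS for chains, or for all trees?

\appendix
\section{The proofs of Theorem \ref{th:struct} and Lemma \ref{le:sym}}

All choices made below can be carried out in polynomial time.

\begin{lemma}\label{le:label}
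Any three nodes which do not form a ring can be named $p,q,z$ so that $0<e(p,z,q)\le e(q,z,p)$ and $p\notin I(z,q)$.
\end{lemma}
\proof
If no ordering of the nodes is a geodesic, take any naming and swap $p$ and $q$ if necessary. Otherwise, let $a,b,c$ be a geodesic. Then $d(a,c)\ge d(a,b)$ and $d(a,c)\ge d(b,c)$. At least one inequality is strict, as the nodes do not form a ring.

If $d(a,c)>d(b,c)$, take $(p,q,z)=(c,b,a)$. Then
$$0<e(c,a,b)=d(a,c)-d(b,c)\le d(a,b)=e(b,a,c),$$
and $c\notin I(a,b)$ because $\rho(a,c)>\rho(a,b)$.

If $d(a,c)=d(b,c)>d(a,b)$, take $(p,q,z)=(b,a,c)$. Then
$$0<e(b,c,a)=d(a,c)-d(a,b)\le d(b,c)=e(a,c,b),$$
and $b\notin I(c,a)$, since otherwise $d(a,c)=d(a,b)+d(b,c)$.\qed

\medskip So, for a configuration of the type ``triple'' we only need three nodes which do not form a ring, and $m$ nodes outside their hull.

\begin{lemma}\label{le:geo}
Any set of at least $\ell^4(m+3)$ nodes contains a geodesic with $\ell$ nodes or a configuration of the type ``triple''.
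\end{lemma}
\proof
Suppose that there is no such geodesic. For a node $x$, the relations $y\in I(x,y')$ and $y'\in I(y,x)$ between $y$ and $y'$ are partial orders, and their chains are geodesics. A partially ordered set without a chain of $\ell$ elements is a union of fewer than $\ell$ antichains \cite{M71}. Hence any subset $X\not\ni x$ contains a common antichain of the two orders with at least $|X|/\ell^2$ nodes.

Take any node $x$ and such an antichain $X'$ among the other nodes. Take $x'\in X'$ and such an antichain $X''\subseteq X'\setminus\{x'\}$ for $x'$. Then $|X''|\ge m+1$. Take $x''\in X''$. The other nodes of $X''$ lie outside the hull of $\{x,x',x''\}$. This triple is not a ring, as $x'\notin I(x,x'')$ and $x''\notin I(x,x')$.\qed

\medskip\noindent\emph{Proof of Lemma \ref{le:sym}.}
If there is a geodesic with $m$ nodes, label them in their order. By symmetry, the distances between them are those of points on a line, and both properties hold. Otherwise, take any node $x$ as the hub. The order $y\in I(x,y')$ has an antichain of at least $m^4(m+3)$ other nodes. By Lemma~\ref{le:geo} with $\ell=m$, this antichain contains a configuration of the type ``triple''. Label $z,q,p$ by $1,2,3$, and any $m-3$ of its other nodes by $4,\dots,m$.\qed

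\medskip\noindent\emph{Proof of Theorem \ref{th:struct}.}
Assume that the network has no configuration of the type ``triple''. Let $\mu\doteq2m^2$ and $\ell\doteq\mu^2+2m\le5m^4$.

\smallskip\textbf{There is a ring with $\mu$ nodes.} By Lemma~\ref{le:geo}, there is a geodesic with $\ell$ nodes. We use two consequences of the triangle inequality.
\begin{enumerate}
\item[(i)] If $x\le y<y'\le x'$ along the geodesic, then $d(y,y')\le d(x,x')$.
\item[(ii)] If $y\in I(x,x')$, then $d(x,y)\le d(x,x')$ and $d(y,x')\le d(x,x')$.
\end{enumerate}
Let $y'$ be the $m$th node of the geodesic, and $y''$ the $m$th node from its end. Split the nodes between them into $\mu$ consecutive groups of $\mu$ nodes. If some group is a ring, we are done. Otherwise, group $i$ contains nodes $a_i<b_i<c_i$ which do not form a ring. Put $\lambda_i\doteq d(a_i,c_i)$.

By our assumption, the hull of these three nodes contains one of the first $m$ nodes, say $y$. Thus, $y$ lies in an interval between two of them, and one of these two, say $x$, is $b_i$ or $c_i$. By (i) and (ii), $d(y',b_i)\le d(y,x)\le\lambda_i$. In the same way, $d(b_i,y'')\le\lambda_i$. For $i<j$ we obtain
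$$\lambda_i\le d(a_i,a_j)\le d(y',b_j)\le\lambda_j\le d(b_i,y'')\le\lambda_i.$$
So $d$ is constant on the pairs of the geodesic $a_1,\dots,a_\mu$, which is therefore a ring.

Extend this ring to an inclusion-maximal ring $S^*$, and let $\lambda$ be its length. The network is not a ring, so there is a node $z\notin S^*$.

\smallskip\textbf{Case 1: $\delta(S^*,z)=0$.} Let $z\in I(y,y^+)$. Inserting $z$ between $y$ and $y^+$ does not change the length of the cycle. For any other node $x\in S^*$, the forward paths from $y$ to $x$ and from $x$ to $y^+$ pass through $z$ and are geodesics. Hence $d(x,z)=\lambda$. As $S^*\cup\{z\}$ is not a ring, one of the nodes $y,y^+$ is at $d$-distance less than $\lambda$ from $z$. Deleting the other one leaves a loop.

\smallskip\textbf{Case 2: $\delta(S^*,z)>0$.} Unroll the ring into a periodic sequence $(y_i)_{i\in\mathbb Z}$ with coordinates $P_i$, where $P_{i+1}-P_i=\rho(y_i,y_{i+1})$. Put
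$$\varphi_i\doteq\rho(y_i,z)+P_i,\qquad\psi_i\doteq\rho(z,y_i)-P_i.$$
By the triangle inequality, $\varphi$ is nondecreasing and $\psi$ is nonincreasing. Over a period they change by $\lambda$ and $-\lambda$. Also, $e(y_i,z,y_{i+1})=\varphi_i+\psi_{i+1}$. The same holds for any subring $S$, with the corresponding subsequences renumbered. Call an index $j$ \emph{flat} for $S$ if
$$\varphi_{j-1}=\varphi_j,\qquad\psi_j=\psi_{j+1},\qquad\varphi_{j-1}+\psi_j=\varphi_j+\psi_{j+1}=\delta(S,z).$$

There is a subring $S$ with $m$ nodes and no flat index. If $\varphi$ takes more than $m$ values on one period of $S^*$, choose a node for each of the $m$ smallest values. Then $\varphi$ is strictly increasing on the whole unrolled subring. If $\psi$ takes more than $m$ values, use its $m$ largest values in the same way. Otherwise, the pair $(\varphi,\psi)$ takes fewer than $2m$ values on the period, and so it is constant on some $m$ nodes. In this subring, $e(y,z,y^+)$ is smaller by $\lambda$ for the last node $y$ than for all others. So the minimum is attained only once per period, and again no index is flat.

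Delete the nodes of $S^*\setminus S$ one at a time. Suppose that $\delta(\cdot,z)$ first becomes zero when a node $v$ is deleted. Then $z\in I(v^-,v^+)$, and the ring before this deletion forms a fork with $z$.

It remains to consider the case $\delta(S,z)>0$. We show that $S\cup\{z\}$ is a detour. Take a walk in this set from $y_i$ through $z$ to $y_{i+1}$ of length $\rho(y_i,y_{i+1})+\delta(S,z)$. Then $\varphi_i+\psi_{i+1}=\delta(S,z)$, and the parts of the walk before and after $z$ are geodesics.

If the first part has an inner node $y$, then $y_{i+1}\in I(y_i,y)\subseteq I(y_i,z)$, which means that $\varphi_{i+1}=\varphi_i$. Now
$$\delta(S,z)\le\varphi_{i+1}+\psi_{i+2}\le\varphi_i+\psi_{i+1}=\delta(S,z),$$
so the index $i+1$ is flat. If the second part has an inner node $y$, then $y_i\in I(y,y_{i+1})\subseteq I(z,y_{i+1})$, which means that $\psi_i=\psi_{i+1}$. Now $\delta(S,z)\le\varphi_{i-1}+\psi_i\le\varphi_i+\psi_{i+1}=\delta(S,z)$, so the index $i$ is flat. Both are impossible, and the walk is $(y_i,z,y_{i+1})$.\qed

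\end{document}
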